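\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\Alg}{\mathrm{ALG}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Exact Trade-off between Consistency and Robustness\\ in Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\textit{Keywords ---}} online control, algorithms with predictions, competitive analysis

\begin{abstract}
We study linear quadratic control with adversarial disturbances when the controller holds an untrusted prediction of those disturbances. The controller should be nearly optimal if the prediction is correct (consistency) and competitive if it is wrong (robustness). Li et al.\ (2022) introduced this problem and left the tight trade-off open. We determine it. Let $C^\star$ be the best competitive ratio without predictions. For every linear system, the optimal competitive ratios, as functions of the relative prediction error $\eta$, are exactly the curves $1+(C^\star-1)(1-\lambda+\lambda\eta)^2$ with $\lambda\in[0,1]$. Hence no controller with finite robustness has consistency below $C^\star$. The loss is, however, only additive. We give a controller that is $(C^\star+\delta)$-competitive on every input and, when the prediction is correct, exceeds the optimal cost by at most $(1+(C^\star-1)/\delta)Z$. Here $Z$ is the largest amount that the prediction puts at stake at any one time. For time-invariant systems, $Z$ does not grow with the horizon when predictions are bounded, and the best possible coefficient of $Z$ is asymptotic to $(2\ln 2-1)(C^\star-1)/\delta$ as $\delta\to0$. The same controller handles inexact predictions, several predictors and black-box policies. Finally, for each individual prediction, we show that the exact frontier is given by a convex program.
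\end{abstract}

\section{Introduction}

We study online control of a linear system $x_{t+1}=A_tx_t+B_tu_t+w_t$ with quadratic costs. At each time $t$ the controller picks an action $u_t$, and an adversary then reveals the \emph{disturbance} $w_t$. The controller is compared with the best actions in hindsight. It also holds an \emph{untrusted prediction} $\hat w$ of the disturbances, for instance the output of a learned forecasting model.

Without predictions, the optimal competitive ratio $C^\star$ is known \cite{goel,sabag}. With exact predictions, the controller can act ahead of each disturbance and match the optimum \cite{yu20}. A learned model gives no assurance that it is accurate, and acting ahead of a disturbance that never comes is costly. One therefore asks for a controller that is \emph{consistent}, meaning close to optimal when $\hat w=w$, and \emph{robust}, meaning competitive for every $\hat w$ \cite{lykouris,purohit}.

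Li, Yang, Qu, Shi, Yu, Wierman and Low \cite{li22} brought this question to control and analyzed three controllers. The first scales the prediction by a fixed trust parameter, and its robustness bound grows with the size of the prediction relative to the optimal cost. The second abandons the prediction once its error crosses a small threshold, and is robust in the limit of long horizons. The third tunes the trust parameter online, at a cost that depends on the variation of the input. They left open the tight trade-off between consistency and robustness. To our knowledge, later work has given further upper bounds but no matching lower bound.

\medskip
\textbf{Main contributions.} We settle this question through four results. The first three hold for every time-varying system.

\emph{First}, we find all achievable competitive ratios as functions of the relative prediction error $\eta$. By Theorem~\ref{thm:curves}, a guarantee $f(\eta)$ is achievable if and only if there is a $\lambda\in[0,1]$ with
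\[
f(\eta)\ \ge\ 1+(C^\star-1)(1-\lambda+\lambda\eta)^2\qquad\text{for all }\eta\ge0 .
\]
The right side is bounded only when $\lambda=0$. Consistency therefore has a threshold at $C^\star$, below which no finite robustness is possible.

\emph{Second}, we show that an additive term in the consistency bound removes this obstruction. We introduce \emph{Deficit-Regularized Trust} (DRT). For every $\delta>0$ and every input, it satisfies
\[
\Alg\ \le\ \Opt(w)+(C^\star-1+\delta)\,\min_{\lambda\in\R}\Big\{\Opt(w-\lambda\hat w)+\lambda^2\,\frac{Z(\hat w)}{\delta}\Big\}
\]
(Corollary~\ref{cor:pred}), where $Z(\hat w)$ is the \emph{stake} of the prediction (Definition~\ref{def:stake}). Taking $\lambda=0$ shows that DRT is $(C^\star+\delta)$-competitive with no additive term. The bound needs no assumption on the size or variation of the input. For time-invariant systems, $Z(\hat w)=O(\max_t\nm{\hat w_t}^2)$ at every horizon. DRT also combines several predictions, and it can make an arbitrary black-box policy robust (Corollary~\ref{cor:box}).

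\emph{Third}, we determine the frontier for each individual prediction. For every $\hat w$ and every $\gamma>C^\star$, Theorem~\ref{thm:frontier} expresses the least cost of a $\gamma$-robust controller on $w=\hat w$ as the value of a convex program with one constraint per time step.

\emph{Fourth}, we determine the worst-case additive price of robustness for time-invariant systems, the setting of \cite{li22}. Theorem~\ref{thm:price} shows that the coefficient of $Z$ achieved by DRT is optimal within a factor of $2.6$, for every such system and every $\delta$. The optimal coefficient tends to $1$ as $\delta\to\infty$, and it is
\[
(2\ln2-1+o(1))\,\frac{C^\star-1}{\delta}\qquad\text{as }\delta\to0 .
\]

\section{Model Description}

The state $x_t\in\R^n$ starts at $x_0=0$ and evolves as
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1,
\]
with $u_t\in\R^m$ and $w_t\in\R^n$. A \emph{trajectory} is a pair $z=(u,w)$, and its cost is
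\[
J(u,w)=\sum_{t=0}^{T-1}\big(u_t^\top R_tu_t+x_{t+1}^\top Q_{t+1}x_{t+1}\big),\qquad R_t\succ0,\quad Q_{t+1}\succ0 .
\]
The matrices and the horizon are known. We write $\Opt(w)=\min_uJ(u,w)$ for the optimal cost in hindsight and $\Reg(z)=J(u,w)-\Opt(w)$ for the regret. Norms are Euclidean for vectors and spectral for matrices. For a vector $a$ with one block per time step, $a_{<t}$ denotes $a$ with all blocks from $t$ on set to zero, and similarly for $a_{\le t}$, $a_{\ge t}$ and $a_{>t}$.

\subsection{Predictions, Consistency and Robustness}

As in \cite{li22}, the controller receives $\hat w=(\hat w_0,\dots,\hat w_{T-1})$ at the start. It chooses $u_t$ as a function of $\hat w$ and $w_{<t}$, which it can recover from the states. This function may be nonlinear. We write $\Alg$ for the resulting cost. It suffices to consider deterministic controllers: $J$ is convex, so replacing each random action by its expectation does not increase the expected cost on any fixed input.

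\begin{definition}
A prediction has \textbf{error at most $\eta$} if $\Opt(w-\hat w)\le\eta^2\,\Opt(w)$. The \textbf{competitive ratio} $\CR(\eta)$ of a controller is the least $c$ such that $\Alg\le c\cdot\Opt(w)$ whenever the error is at most $\eta$. The controller is \textbf{$c$-consistent} if $\CR(0)\le c$, and \textbf{$\gamma$-robust} if $\Alg\le\gamma\cdot\Opt(w)$ for all $w$ and $\hat w$.
\end{definition}

As we see next, $\sqrt{\Opt(\cdot)}$ is a norm, so $\eta$ is a relative error in the usual sense.

\subsection{A Normal Form}

The quadratic form $J$ is positive definite, since $J=0$ forces $u=0$ and $x=0$, and hence $w=0$. Completing the square in $u$ and taking Cholesky factors gives invertible block lower triangular matrices $D$ and $L$, and a matrix $N$, such that
\begin{equation}\label{eq:normal}
\Opt(w)=\nm{\xi}^2,\qquad \Reg(u,w)=\nm{v-N\xi}^2,\qquad\text{where } v=Du,\quad \xi=Lw .
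\end{equation}
By triangularity, choosing $u_t$ given $w_{<t}$ is the same as choosing $v_t$ given $\xi_{<t}$. We use the two sets of coordinates interchangeably and write $\hat\xi=L\hat w$. Note that $\xi_{<t}$ represents the continuation of $w_0,\dots,w_{t-1}$ with the smallest optimal cost.

The effect of unseen disturbances on the optimal past actions is described by the matrices $H_t$ defined by
\[
H_t\xi=(N\xi_{\ge t})_{\le t}.\qquad\text{We set}\qquad h=\max_t\nm{H_t},\qquad C^\star=1+h^2 .
\]
If $w$ vanishes before time $t$, then \eqref{eq:normal} gives
\begin{equation}\label{eq:surprise}
\nm{H_t\xi}^2=\min\{\Reg(u,w):u_{\le t}=0\}.
\end{equation}
The number $C^\star$ is the optimal competitive ratio without predictions. This is a case of Arveson's distance formula \cite{arveson}, and it also follows from Theorem~\ref{thm:curves}. We assume $h>0$, since otherwise predictions are not needed.

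\begin{definition}\label{def:stake}
The \textbf{stake} of a prediction is $Z(\hat w)=\max_t\nm{H_t\hat\xi}^2$.
\end{definition}

Suppose that a controller follows the optimal plan for $\hat w$ through time $t$, and that the disturbances from time $t$ on turn out to be the cheapest continuation of $\hat w_0,\dots,\hat w_{t-1}$. Then $\nm{H_t\hat\xi}^2$ is the regret that it can no longer avoid. The stake is the largest such loss.

\subsection{Warmup: A System Without Memory}\label{sec:warmup}

Let $x_{t+1}=u_t+w_t$ be scalar, with $Q_t=R_t=1$. Each round costs $2(u_t+w_t/2)^2+w_t^2/2$, so $C^\star=2$ and $Z(\hat w)=\max_t\hat w_t^2/2$. A robust controller must play $u_0=0$, because all disturbances might vanish. If the prediction correctly announces a single disturbance at time $0$, the controller therefore pays $2\cdot\Opt$. If it correctly announces many equal disturbances, then a $(2+\delta)$-robust controller gains slack with each one. It can spend this slack on acting ahead of the next one, which gains more slack. The results below show that both effects occur in general.

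\section{Main Results}

To spend slack safely, a controller must know how much it has. Cost so far is not an adequate measure, because future disturbances can turn past actions into mistakes. The exact measure comes from the completion of squares used in $H_\infty$ control \cite{dgkf,hassibi}. Appendix~\ref{app:deficit} proves the version that we need.

\begin{lemma}\label{lem:deficit}
Let $\rho>h^2$. There are linear maps $p_t(z)\in\R^m$ and $q_t(z)\in\R^n$ with the following properties.
\begin{enumerate}
\item[(a)] The map $p_t$ depends only on $(u_{\le t},w_{<t})$ and is bijective in $u_t$. The map $q_t$ depends only on $(u_{\le t},w_{\le t})$ and is bijective in $w_t$. Moreover,
\[
\rho\,\Opt(w)-\Reg(z)=\sum_{t=0}^{T-1}\big(\nm{q_t(z)}^2-\nm{p_t(z)}^2\big).
\]
\item[(b)] The \textbf{deficit} $\Delta_t(z):=\sum_{s\le t}\nm{p_s(z)}^2-\sum_{s<t}\nm{q_s(z)}^2$ satisfies
\[
\Delta_t(z)=r_t^\top\big(I-H_tH_t^\top/\rho\big)^{-1}r_t-\rho\nm{\xi_{<t}}^2,\qquad r_t=(v-N\xi_{<t})_{\le t}.
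\]
\item[(c)] A controller satisfies $\Alg\le(1+\rho)\Opt+\beta$ on all inputs if and only if $\Delta_t(z)\le\beta$ for all $t$ and all trajectories $z$ that it produces.
\end{enumerate}
\end{lemma}

The maps $p_t$ and $q_t$ depend only on the system and on $\rho$, and one Gaussian elimination computes them.

Algorithm~\ref{alg:drt}, which we call \emph{Deficit-Regularized Trust} (DRT), takes $d$ \emph{reference trajectories} $\hat z^i=(\hat u^i,\hat w^i)$. These may arrive online: to choose $u_t$, the algorithm needs only $\hat u^i_{\le t}$ and $\hat w^i_{<t}$. For $\lambda\in\R^d$, write $\hat z^\lambda=\sum_i\lambda_i\hat z^i$ and $\hat w^\lambda=\sum_i\lambda_i\hat w^i$. In each round, DRT fits a trust vector $\lambda$ by least squares in the indefinite form of Lemma~\ref{lem:deficit}. It then imitates $\hat z^\lambda$ in the coordinate $p_t$. The fit is regularized by the largest deficit that the references have run so far.

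\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Set $\rho\leftarrow C^\star-1+\delta$, \ $G\leftarrow0\in\R^{d\times d}$, \ $g\leftarrow0\in\R^d$
\FOR{$t=0,\dots,T-1$}
\STATE Let $U_t$ be the matrix with columns $p_t(\hat z^1),\dots,p_t(\hat z^d)$
\STATE $G\leftarrow G+\beta_tI$, where $\beta_t\ge0$ is the least number with $G+\beta_tI\succeq U_t^\top U_t$ \label{line:raise}
\STATE $\lambda^t\leftarrow G^\dagger g$, where $G^\dagger$ is the pseudoinverse
\STATE Play the action $u_t$ for which $p_t(z)=U_t\lambda^t$
\STATE Observe $w_t$, and let $W_t$ be the matrix with columns $q_t(\hat z^1),\dots,q_t(\hat z^d)$
\STATE $G\leftarrow G-U_t^\top U_t+W_t^\top W_t$, \quad $g\leftarrow g-U_t^\top p_t(z)+W_t^\top q_t(z)$
\ENDFOR
\end{algorithmic}
\caption{Deficit-Regularized Trust (DRT) with parameter $\delta>0$}
\label{alg:drt}
\end{algorithm}

\subsection{Guarantees for DRT}

\begin{theorem}\label{thm:drt}
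Let $b=\max\{0,\ \max_t\max_{\nm\lambda=1}\Delta_t(\hat z^\lambda)\}$. On every input, the trajectory $z$ of DRT satisfies
\[
\Reg(z-\hat z^\lambda)\ \le\ (C^\star-1+\delta)\,\Opt(w-\hat w^\lambda)+b\nm\lambda^2\qquad\text{for all }\lambda\in\R^d .
\]
In particular, DRT is $(C^\star+\delta)$-robust for any references.
\end{theorem}

Two choices of reference are of interest. Given predictions $\hat w^1,\dots,\hat w^d$, we let $\hat u^i$ be the optimal actions for $\hat w^i$.

\begin{corollary}\label{cor:pred}
With these references and $Z=\sum_iZ(\hat w^i)$, DRT satisfies
\[
\Alg\le\Opt(w)+(C^\star-1+\delta)\min_{\lambda\in\R^d}\Big\{\Opt(w-\hat w^\lambda)+\frac{Z}{\delta}\nm\lambda^2\Big\}.
\]
If $d=1$ and $w=\hat w$, then $\Alg\le\Opt+\big(1+(C^\star-1)/\delta\big)Z(\hat w)$.
\end{corollary}

The minimum is taken in hindsight, so DRT also benefits from a prediction with the wrong scale or sign. In the system of Section~\ref{sec:warmup}, with a constant, nonzero and correct prediction, its trust at time $t$ is $t\delta/(1+t\delta)$.

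Given a black-box policy instead, we simulate it on the observed disturbances and use its trajectory $\hat z=(\hat u,w)$ as the only reference. Let $\hat x_t$ be its states.

\begin{corollary}\label{cor:box}
With this reference, DRT is $(C^\star+\delta)$-robust and satisfies
\[
\sum_{t=0}^{T-1}\Big(\nm{R_t^{1/2}(u_t-\hat u_t)}^2+\nm{Q_{t+1}^{1/2}(x_{t+1}-\hat x_{t+1})}^2\Big)\le b,
\qquad
\sqrt{\Reg(z)}\le\sqrt{\Reg(\hat z)}+\sqrt b,
\]
where $b=\max\{0,\max_t\Delta_t(\hat z)\}$.
\end{corollary}

Here $b$ depends only on the realized run and need not be known in advance. If some $(C^\star+\delta)$-robust controller could have taken the black box's actions on this run, then $b=0$ by Lemma~\ref{lem:deficit}(c), and DRT copies those actions exactly. Appendix~\ref{app:drt} proves the theorem and both corollaries.

\subsection{A Lower Bound: All Achievable Competitive Ratios}

We next ask what can be guaranteed without an additive term. The answer depends on the system only through $C^\star$.

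\begin{theorem}\label{thm:curves}
Let $f:[0,\infty)\to[1,\infty]$. There is a controller with $\CR(\eta)\le f(\eta)$ for all $\eta$ if and only if there is a $\lambda\in[0,1]$ such that
\[
f(\eta)\ge1+(C^\star-1)(1-\lambda+\lambda\eta)^2\qquad\text{for all }\eta\ge0 .
\]
\end{theorem}

Thus every controller with finite robustness has consistency at least $C^\star$. Neither a fixed additive constant nor a bound on the input, taken alone, changes this.

\begin{proposition}\label{prop:additive}
Suppose that a controller satisfies $\Alg\le\gamma\,\Opt+\beta$ on all inputs and $\Alg\le c\,\Opt+\beta$ when $w=\hat w$, where $\gamma,\beta<\infty$. Then $c\ge C^\star$. If $\beta=0$, the same holds when the two guarantees are required only for $w$ and $\hat w$ in a ball around the origin.
\end{proposition}

The threshold controller of \cite[Theorem 2.1]{li22} is stated to be $1$-consistent and $(C^\star+o(1))$-robust as $T\to\infty$. Proposition~\ref{prop:additive} shows that, for a system started at rest, this $o(1)$ cannot be uniform over inputs. Both results are proved in Appendix~\ref{app:curves}.

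\subsection{The Frontier for a Given Prediction}

The lower bound above uses one particular prediction. Since the controller sees $\hat w$ in advance, it is natural to ask for the best trade-off for that $\hat w$.

\begin{theorem}\label{thm:frontier}
Fix $\hat w$ and $\gamma=1+\rho>C^\star$, and let $y_t=H_t\hat\xi$. The least regret of a $\gamma$-robust controller on the input $w=\hat w$ equals
\[
\min_{e\in\R^{mT}}\ \nm e^2\quad\text{s.t.}\quad
(e_{\le t}+y_t)^\top\big(I-H_tH_t^\top/\rho\big)^{-1}(e_{\le t}+y_t)\le\rho\nm{\hat\xi_{<t}}^2\quad\text{for }0\le t<T .
\]
\end{theorem}

The program is convex because $\rho>h^2$. Setting $e=0$ gives an exact test for whether a $\gamma$-robust controller can follow the prediction at no loss. The proof is in Appendix~\ref{app:frontier}.

\subsection{The Price of Robustness in Time-Invariant Systems}

Following \cite{li22}, we call a system \emph{time-invariant} if $A_t=A$, $B_t=B$, $R_t=R$ and $Q_t=Q$ for $t<T$, the pair $(A,B)$ is stabilizable, and $Q_T=P$ is the stabilizing solution of
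\[
P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA .
\]
We now let the horizon vary. Let $h_\infty$ be the supremum of $h$ over all $T$, and let $C^\star_\infty=1+h_\infty^2$.

\begin{proposition}\label{prop:stake}
For a time-invariant system, $C^\star_\infty<\infty$ and $Z(\hat w)\le c\max_t\nm{\hat w_t}^2$, where $c$ depends only on $(A,B,Q,R)$.
\end{proposition}

On bounded and correct predictions, the regret of DRT is therefore bounded independently of $T$. Our last result measures how small this regret can be.

\begin{definition}
The \textbf{price of robustness} $\Psi(\delta)$ is the infimum of all $\psi$ such that, for every horizon, some $(C^\star_\infty+\delta)$-robust controller satisfies $\Alg\le\Opt+\psi\,Z(\hat w)$ whenever $w=\hat w$.
\end{definition}

\begin{theorem}\label{thm:price}
Let $c_0=2\ln2-1$. For every time-invariant system there is a $\Gamma<\infty$ such that, for all $\delta>0$ and with $\kappa=1+(C^\star_\infty-1)/\delta$,
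\[
\max\{1,\ c_0\kappa\}\ \le\ \Psi(\delta)\ \le\ \kappa\cdot\min\big\{1,\ c_0+2\sqrt{\Gamma\delta}\big\}.
\]
Hence $\Psi(\delta)\to1$ as $\delta\to\infty$, and $\delta\,\Psi(\delta)\to(2\ln2-1)(C^\star_\infty-1)$ as $\delta\to0$.
\end{theorem}

For the lower bound, the prediction announces many well-separated copies of a nearly worst-case disturbance. The adversary could reverse and amplify any one of them, which limits how quickly the controller's trust can grow. For the upper bound, we run DRT on a modified prediction whose amplitude rises exponentially from one half to one. The proofs are in Appendix~\ref{app:lti}.

\section{Related Work}

Our results relate to three lines of work.

\medskip\noindent
\textbf{Competitive Control.} Goel and Hassibi \cite{goel} obtain the controller with the optimal competitive ratio by a reduction to $H_\infty$ control. Sabag, Lale and Hassibi \cite{sabag} give an explicit infinite-horizon solution through the Nehari problem. The causal factorization \eqref{eq:normal} is taken from this literature. The formula for $C^\star$ and the factorization in Lemma~\ref{lem:deficit} are classical \cite{arveson,dgkf,hassibi}, and we claim no novelty for them. Yu et al.\ \cite{yu20,yu22} analyze predictive control with exact predictions and with predictions of bounded error.

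\medskip\noindent
\textbf{Control with Untrusted Predictions.} The closest work is that of Li et al.\ \cite{li22}, described in the introduction. They measure prediction error by its effect on the optimal actions, and we measure it in the norm of the optimal cost. Consistency and robustness do not depend on this choice. Later papers learn trust parameters by no-regret methods \cite{lin23,li24}. Such bounds compare with the best parameter on the given input, up to a term that grows with the horizon, so they do not give a uniform competitive ratio. For black-box advice, Li et al.\ \cite{li23} guarantee stability, and Li, Yang, Wierman and Ren \cite{rcl} project the advice onto a set that keeps the cost within a factor of an expert's. In the linear quadratic setting, Corollary~\ref{cor:box} attains any ratio above $C^\star$ and alters the advice only on runs where every such controller must.

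\medskip\noindent
\textbf{Tight Trade-offs and Online Regression.} Tight trade-offs are known for ski rental \cite{purohit,wei} and, up to constants in the exponent, for metrical task systems \cite{csw}. Rutten, Christianson, Mukherjee and Wierman \cite[Appendix A]{rutten} show that, in one-dimensional online optimization with squared switching costs, a robust algorithm cannot move ahead of a predicted change while the optimal cost is still zero. Proposition~\ref{prop:additive} carries their argument to every linear system, and the lower bound in Theorem~\ref{thm:curves} refines it. The update in DRT has the form of recursive least squares in an indefinite metric \cite{hassibi}. The bound in Corollary~\ref{cor:pred} has the shape of the worst-case loss bounds for online linear regression in \cite{clw}.

\section{Concluding Remarks}

We have characterized the achievable error-dependent competitive ratios in linear quadratic control, and the frontier for each prediction. A robust controller cannot improve on the prediction-free ratio for all correct predictions. It can come within an additive term of the optimum, and for time-invariant systems we found the sharp size of this term at both ends of the trade-off.

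For intermediate $\delta$, our closed-form bounds on $\Psi(\delta)$ differ by a factor of at most $1/c_0<2.6$. The lower bound also uses disturbances about $1/\delta$ times larger than the predicted ones, so the price may be lower if the controller knows a bound on the disturbances. That case remains open, as do constrained and nonlinear systems.

\appendix

\section{Proof of Lemma \ref{lem:deficit}}\label{app:deficit}

Let $\Phi=\rho\nm\xi^2-\nm{v-N\xi}^2$, and order its blocks of variables as $v_0,\xi_0,v_1,\xi_1,\dots,v_{T-1},\xi_{T-1}$.

\emph{Part (a).} Setting all blocks before $\xi_t$ to zero leaves the form
\[
\big(\rho\nm{\xi_{\ge t}}^2-\nm{H_t\xi}^2\big)-\nm{(v-N\xi_{\ge t})_{>t}}^2 .
\]
Since $\rho>h^2$, this form is nondegenerate, with $n(T-t)$ positive and $m(T-t-1)$ negative eigenvalues. Setting all blocks before $v_t$ to zero leaves
\[
\big(\rho\nm{\xi_{\ge t}}^2-\nm{(H_t\xi)_{<t}}^2\big)-\nm{(v-N\xi_{\ge t})_{\ge t}}^2 ,
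\]
which is nondegenerate, with $n(T-t)$ positive and $m(T-t)$ negative eigenvalues.

We can therefore complete squares block by block, from the last block to the first. Each pivot is the Schur complement of one of these forms in the next larger one. Inertia is additive under Schur complements, so the pivot of $\xi_t$ is positive definite and the pivot of $v_t$ is negative definite. The completed squares are thus $\nm{q_t}^2$ and $-\nm{p_t}^2$, where each map depends only on its own block and earlier ones, and is bijective in its own block. As $D$ and $L$ are invertible and block lower triangular, the same holds in terms of $(u,w)$.

\emph{Part (b).} Fix the blocks up to $v_t$. As a function of the remaining blocks, $\Phi$ has a unique stationary point, and we compute its value in two affine coordinate systems. In the coordinates $q_t,p_{t+1},q_{t+1},\dots$, the value is $-\Delta_t$ by part (a). In the coordinates $\zeta=\xi_{\ge t}$ and $(v-N\xi)_{>t}$, it is
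\[
\rho\nm{\xi_{<t}}^2+\min_\zeta\big\{\rho\nm\zeta^2-\nm{r_t-H_t\zeta}^2\big\}
=\rho\nm{\xi_{<t}}^2-r_t^\top\big(I+H_t(\rho I-H_t^\top H_t)^{-1}H_t^\top\big)r_t .
\]
The matrix in the last term equals $(I-H_tH_t^\top/\rho)^{-1}$.

\emph{Part (c).} The guarantee is the statement $\Phi\ge-\beta$. It follows from $\Delta_{T-1}\le\beta$, because $\Phi=\nm{q_{T-1}}^2-\Delta_{T-1}$. Conversely, suppose that $\Delta_t>\beta$ on some run. Keep the prediction and $w_{<t}$. For $s=t,t+1,\dots$ in turn, choose $w_s$ so that $q_s=0$. This leaves $\Delta_t$ unchanged and gives $\Phi\le-\Delta_t<-\beta$. \qed

\section{Proof of Theorem \ref{thm:drt}}\label{app:drt}

Let $b_t=\beta_0+\dots+\beta_t$ and $b_{-1}=0$. For $0\le t\le T$, define
\[
F_t(\lambda)=b_{t-1}\nm\lambda^2+\sum_{s<t}\big(\nm{q_s(z)-W_s\lambda}^2-\nm{p_s(z)-U_s\lambda}^2\big).
\]
With the values of $G$ and $g$ at the start of round $t$, we have $F_t(\lambda)=\lambda^\top G\lambda-2g^\top\lambda+F_t(0)$ and
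\[
\lambda^\top(U_t^\top U_t-G)\lambda=\Delta_t(\hat z^\lambda)-b_{t-1}\nm\lambda^2 .
\]
Hence $b_t=\max\{b_{t-1},\max_{\nm\lambda=1}\Delta_t(\hat z^\lambda)\}$, and so $b_{T-1}=b$.

We show by induction that $F_t\ge0$ on $\R^d$. We have $F_0=0$. Suppose that $F_t\ge0$, and let $G$ denote the matrix after line~\ref{line:raise}. The quadratic $F_t(\lambda)+\beta_t\nm\lambda^2$ is nonnegative, so it attains its minimum at $\lambda^t=G^\dagger g$. Therefore
\[
F_t(\lambda)+\beta_t\nm\lambda^2\ \ge\ (\lambda-\lambda^t)^\top G(\lambda-\lambda^t)\ \ge\ \nm{U_t(\lambda^t-\lambda)}^2=\nm{p_t(z)-U_t\lambda}^2 .
\]
It follows that $F_{t+1}(\lambda)\ge\nm{q_t(z)-W_t\lambda}^2\ge0$. Finally, Lemma~\ref{lem:deficit}(a) applied to $z-\hat z^\lambda$ gives
\[
0\le F_T(\lambda)=b\nm\lambda^2+\rho\,\Opt(w-\hat w^\lambda)-\Reg(z-\hat z^\lambda).
\]
This is the stated inequality, and $\lambda=0$ gives robustness. \qed

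\begin{proof}[Proof of Corollary \ref{cor:pred}]
Each reference satisfies $\hat v^i=N\hat\xi^i$. Hence $\Reg(z-\hat z^\lambda)=\Reg(z)$, and the vector $r_t$ of $\hat z^\lambda$ is $H_t\hat\xi^\lambda$. By Lemma~\ref{lem:deficit}(b),
\begin{equation}\label{eq:preddeficit}
\Delta_t(\hat z^\lambda)\le\frac{\rho}{\rho-h^2}\nm{H_t\hat\xi^\lambda}^2-\rho\nm{\hat\xi^\lambda_{<t}}^2 .
\end{equation}
The Cauchy--Schwarz inequality gives $\nm{H_t\hat\xi^\lambda}^2\le Z\nm\lambda^2$, so $b\le\rho Z/\delta$. For the last statement, take $\lambda=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:box}]
Take $\lambda=1$ in Theorem~\ref{thm:drt}. Since $z-\hat z=(u-\hat u,0)$, we get $J(u-\hat u,0)=\Reg(z-\hat z)\le b$. This is the first inequality. The second follows because $\sqrt{\Reg}$ is a seminorm by \eqref{eq:normal}.
\end{proof}

\section{Proof of Theorem \ref{thm:curves}}\label{app:curves}

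\emph{Sufficiency.} For $\rho>h^2$, the rule $p_t=0$ defines a linear controller $v=K_\rho\xi$, where $K_\rho$ is strictly block lower triangular. Lemma~\ref{lem:deficit}(a) gives $\nm{N-K_\rho}^2\le\rho$. Let $K$ be a limit point as $\rho\downarrow h^2$. Then $K$ is strictly block lower triangular and $\nm{N-K}\le h$. For $\lambda\in[0,1]$, consider the controller
\[
v=K\xi+\lambda(N-K)\hat\xi .
\]
It has $v-N\xi=-(N-K)(\xi-\lambda\hat\xi)$. If $\nm{\xi-\hat\xi}\le\eta\nm\xi$, then $\nm{\xi-\lambda\hat\xi}\le(1-\lambda+\lambda\eta)\nm\xi$. Hence $\CR(\eta)\le1+h^2(1-\lambda+\lambda\eta)^2$.

\emph{Necessity.} Choose $t$ and a unit vector $\xi^*=\xi^*_{\ge t}$ such that $y=H_t\xi^*$ has norm $h$. Fix a controller and give it the prediction $\hat\xi=\xi^*$. Let the true input be $\xi=\xi^*/a$ with $a\ne0$, so that the error is $|1-a|$. All these inputs vanish before time $t$, so $v_{\le t}$ does not depend on $a$. Put $\lambda_0=\langle v_{\le t},y\rangle/h^2$. Projecting onto $y$ gives
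\[
\frac{\Reg}{\Opt}\ \ge\ a^2\nm{v_{\le t}-y/a}^2\ \ge\ h^2(1-\lambda_0a)^2 .
\]
Taking the supremum over nonzero $a\in[1-\eta,1+\eta]$ yields
\[
\CR(\eta)\ge1+h^2\big(|1-\lambda_0|+|\lambda_0|\eta\big)^2 .
\]
Let $\lambda$ be the point of $[0,1]$ nearest to $\lambda_0$. Then $|1-\lambda_0|\ge1-\lambda$ and $|\lambda_0|\ge\lambda$, and $\lambda$ does not depend on $\eta$. \qed

\begin{proof}[Proof of Proposition \ref{prop:additive}]
Take $t$ and $\xi^*$ as above, and let $\hat\xi=\sigma\xi^*$ with $\sigma h>\sqrt\beta$. The actions $v_{\le t}$ are the same for $\xi=0$ and for $\xi=\hat\xi$. The first input gives $\nm{v_{\le t}}^2\le\beta$. The second then gives
\[
\sigma^2+(\sigma h-\sqrt\beta)^2\le\Alg\le c\,\sigma^2+\beta .
\]
Letting $\sigma\to\infty$ proves $c\ge1+h^2$. If $\beta=0$, any $\sigma>0$ suffices.
\end{proof}

\section{Proof of Theorem \ref{thm:frontier}}\label{app:frontier}

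For a trajectory $(v,\hat\xi)$, put $e=v-N\hat\xi$. Its regret is $\nm e^2$, and $r_t=e_{\le t}+y_t$. By Lemma~\ref{lem:deficit}(b), the constraints of the program say that $\Delta_t\le0$ for all $t$. By part (c), every $\gamma$-robust controller yields a feasible $e$.

Conversely, let $e$ be feasible. Play $v_t=(N\hat\xi+e)_t$ as long as $\xi_{<t}=\hat\xi_{<t}$, and afterwards play $p_t=0$. For any other prediction, play $p_t=0$ throughout. While the plan is followed, $\Delta_t\le0$ by feasibility. A round with $p_t=0$ does not increase the deficit. The controller is therefore $\gamma$-robust by part (c), and its regret on $w=\hat w$ is $\nm e^2$. \qed

\section{Proofs of Proposition \ref{prop:stake} and Theorem \ref{thm:price}}\label{app:lti}

In this appendix the system is time-invariant, and constants depend only on $(A,B,Q,R)$. Let $S=R+B^\top PB$, $K_0=S^{-1}B^\top PA$ and $F=A-BK_0$. The matrix $F$ has spectral radius below one. Without disturbances, the optimal cost from a state $x$, including the cost of $x$ itself, is $x^\top Px$ for every remaining horizon.

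We use the standard regret identity \cite{yu20,li22}
\begin{equation}\label{eq:identity}
\Reg(u,w)=\sum_{t=0}^{T-1}\nm{\nu_t+S^{-1/2}B^\top\pi_t}^2,\qquad
\nu_t=S^{1/2}(u_t+K_0x_t),\quad
\pi_t=\sum_{s\ge t}(F^\top)^{s-t}Pw_s .
\end{equation}
It follows by backward induction: given $w$, the optimal cost from state $x$ at time $t$ is $x^\top Px+2x^\top F^\top\pi_t$ plus a constant, and the $t$-th summand is the excess cost of the action $u_t$. If $w$ vanishes before time $t$, then \eqref{eq:surprise} and \eqref{eq:identity} give
\begin{equation}\label{eq:hankel}
\nm{H_t\xi}^2=\sum_{j=0}^{t}\nm{S^{-1/2}B^\top(F^\top)^j\pi_t}^2 .
\end{equation}
The right side is $O(\nm w^2)$. Also $\nm w^2=O(\Opt(w))$, because $w_t=x_{t+1}-Ax_t-Bu_t$. This proves $h_\infty<\infty$.

\subsection{Two Structural Lemmas}

\begin{lemma}\label{lem:decay}
There are $c<\infty$ and $\alpha\in(0,1)$ such that the following holds for every horizon. If $w$ is supported on a single time $s$, then $\nm{\xi_{\ge t}}\le c\,\alpha^{t-s}\nm{w_s}$ for $t\ge s$, and $\nm{H_t\xi}\le c\,\alpha^{|t-s|}\nm{w_s}$ for all $t$.
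\end{lemma}

\begin{proof}
We have $\nm\xi^2=\Opt(w)\le w_s^\top Pw_s$, which gives the first claim for $t=s$. Let $s<t<T$. The quantity $\nm{\xi_{<t}}^2$ is the least optimal cost over all continuations of $w_0,\dots,w_{t-1}$. A continuation can cancel the state by taking $w_t=-Ax_t$, so
\[
\nm{\xi_{<t}}^2=\min_u\sum_{j<t}\big(u_j^\top Ru_j+x_{j+1}^\top Qx_{j+1}\big).
\]
Take a minimizer. For $s<j\le t$, let $V_j$ be the part of its cost from $x_j^\top Qx_j$ onward. Choose $c_1>1$ with $P\preceq c_1Q$. By optimality, $V_j\le x_j^\top Px_j\le c_1x_j^\top Qx_j$, and hence $V_{j+1}\le(1-1/c_1)V_j$ for $s<j<t$. Continuing optimally from $x_t$ adds at most $x_t^\top Px_t\le c_1V_t$. Since $V_{s+1}\le\Opt(w)$,
\[
\nm{\xi_{\ge t}}^2=\Opt(w)-\nm{\xi_{<t}}^2\le c_1(1-1/c_1)^{t-s-1}w_s^\top Pw_s .
\]
This proves the first claim. The second follows from $\nm{H_t\xi}\le h_\infty\nm{\xi_{\ge t}}$ if $t>s$, and from \eqref{eq:hankel} with $\pi_t=(F^\top)^{s-t}Pw_s$ if $t\le s$.
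\end{proof}

Summing the second bound over $s$ gives $\nm{H_t\hat\xi}\le c\frac{1+\alpha}{1-\alpha}\max_s\nm{\hat w_s}$. This completes the proof of Proposition~\ref{prop:stake}.

The next lemma shows that one block of $\xi$ can reproduce the effect of the whole future on the past.

\begin{lemma}\label{lem:block}
There is a $\Gamma<\infty$ such that the following holds for every horizon, every $t$ and every $y$ in the range of $H_t$. There is a vector $\zeta$, supported on block $t$, with $H_t\zeta=y$ and $\nm\zeta^2\le\Gamma\nm y^2$.
\end{lemma}

\begin{proof}
For actions $a=(u_0,\dots,u_t)$ and no disturbances before time $t$, write
\[
a^\top\Theta_ta=\sum_{j=0}^t\big(u_j^\top Ru_j+x_j^\top Qx_j\big),\qquad M_ta=Ax_t+Bu_t,\qquad\Sigma_t=M_t\Theta_t^{-1}M_t^\top .
\]
The quantity $\pi^\top\Sigma_t\pi=\max_a\{2\pi^\top M_ta-a^\top\Theta_ta\}$ is nondecreasing in $t$, since we may prepend a zero action. The range of $\Sigma_t$ equals that of $M_t$, which is constant for $t\ge n-1$ by the Cayley--Hamilton theorem. So there is a $\sigma_0>0$ that bounds all positive eigenvalues of all $\Sigma_t$ from below.

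Write $y=H_t\xi$ with $\xi=\xi_{\ge t}$. Let $u$ be optimal for $\xi$, and let $a$ be its first $t+1$ actions. Then $y=(Du)_{\le t}$. Hence $\nm y^2$ is the least value of $J(u',0)=\nm{Du'}^2$ over all $u'$ that begin with $a$, which gives $\nm y^2\ge a^\top\Theta_ta$. The rest of the cost depends on $a$ only through $M_ta$, so the optimality of $u$ gives $\Theta_ta=-M_t^\top\pi$ for some $\pi$. We may take $\pi$ in the range of $M_t$. Then $a^\top\Theta_ta=\pi^\top\Sigma_t\pi\ge\sigma_0\nm\pi^2$.

Set $w'_{<t}=0$ and $w'_t=Q_{t+1}^{-1}\pi-M_ta$. By the first-order condition, $a$ minimizes
\[
a'\ \mapsto\ a'^\top\Theta_ta'+(M_ta'+w_t')^\top Q_{t+1}(M_ta'+w_t'),
\]
with value $V=a^\top\Theta_ta+\pi^\top Q_{t+1}^{-1}\pi$. Every continuation of $w'_0,\dots,w'_t$ has optimal cost at least $V$. Take $w'_{t+1}=-AQ_{t+1}^{-1}\pi$ if $t+1<T$, and zeros afterwards. Then the actions $(a,0,\dots,0)$ cost exactly $V$.

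Thus $w'$ is the cheapest continuation, so $\zeta=Lw'$ is supported on block $t$ and $\nm\zeta^2=V$. Its optimal actions begin with $a$, so $H_t\zeta=y$. Since $Q_{t+1}\succeq Q$, we may take $\Gamma=1+\nm{Q^{-1}}/\sigma_0$.
\end{proof}

\subsection{Proof of the Upper Bound}

Let $\rho=h_\infty^2+\delta$, so that $\kappa=\rho/\delta\ge\rho/(\rho-h^2)$ for every horizon. We run DRT with this value of $\rho$. It is $(C^\star_\infty+\delta)$-robust, and Corollary~\ref{cor:pred} gives $\Psi(\delta)\le\kappa$.

For the second bound, put $\varepsilon=\sqrt{\Gamma\delta}/2$. By the first bound, we may assume $\varepsilon\le1$ and $Z=Z(\hat w)>0$. Let $f(x)=\min\{1,e^{x/2}/2\}$. Direct integration gives
\begin{equation}\label{eq:ramp}
\int_0^Ef(x)^2\,dx\ge f(E)^2-\tfrac14\quad\text{for }E\ge0,\qquad
\int_0^\infty(1-f(x))^2\,dx=c_0-\tfrac14 .
\end{equation}
For $0\le t\le T$, let $E_t=(\delta/Z)\nm{\hat\xi_{<t}}^2$ and $\mu_t=f(E_t)$. Let $y_t=H_t\hat\xi$, and let $\zeta_t$ be the block that Lemma~\ref{lem:block} provides for $y_t$. Define the modified prediction $\phi=\phi^\circ-\chi$ by
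\[
\phi^\circ_t=\mu_{t+1}\hat\xi_t,\qquad\chi_t=(\mu_{t+1}-\mu_t)\zeta_t .
\]

We claim that $H_t\phi=\mu_ty_t$, and use backward induction with $H_T=0$ and $y_T=0$. The blocks of $\phi$ after $t$ contribute $(H_{t+1}\phi)_{\le t}=\mu_{t+1}(y_{t+1})_{\le t}$ to $H_t\phi$. Together with $\phi^\circ_t$, they contribute $\mu_{t+1}y_t$. The block $\chi_t$ subtracts $(\mu_{t+1}-\mu_t)y_t$, which proves the claim.

The increments of $\mu_t$ are nonnegative and sum to at most $1/2$, so $(\delta/Z)\nm\chi^2\le\varepsilon^2$. Since $f$ is nondecreasing, comparing sums with the integrals in \eqref{eq:ramp} gives
\[
\frac\delta Z\nm{\phi^\circ_{<t}}^2\ge\mu_t^2-\tfrac14,\qquad
\frac\delta Z\nm{\hat\xi-\phi^\circ}^2\le c_0-\tfrac14 .
\]
By the triangle inequality, and because $\mu_t\le1$ and $c_0-\frac14<\frac14$,
\[
\frac\delta Z\nm{\phi_{<t}}^2\ge\mu_t^2-\tfrac14-2\varepsilon,\qquad
\frac\delta Z\nm{\hat\xi-\phi}^2\le c_0-\tfrac14+\varepsilon+\varepsilon^2 .
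\]

Run DRT with the optimal trajectory for $\phi$ as its reference. By \eqref{eq:preddeficit}, each deficit of this reference is at most $\kappa Z\mu_t^2-\rho\nm{\phi_{<t}}^2$. Hence $b\le\kappa Z(\frac14+2\varepsilon)$. On the input $\xi=\hat\xi$, Theorem~\ref{thm:drt} with $\lambda=1$ gives
\[
\Reg\le\rho\nm{\hat\xi-\phi}^2+b\le\kappa Z(c_0+3\varepsilon+\varepsilon^2)\le\kappa Z\big(c_0+2\sqrt{\Gamma\delta}\big). \qquad\qed
\]

\subsection{Proof of the Lower Bound}

Again let $\rho=h_\infty^2+\delta$. Suppose that for every horizon there is a $(1+\rho)$-robust controller whose regret on correct predictions is at most $\psi Z(\hat w)$.

\medskip
\emph{Step 1: a nearly worst-case disturbance.} Fix $0<\varepsilon<h_\infty^2$. Choose a horizon, a time $t_0$ and a nonzero disturbance $w^*$ that vanishes before $t_0$, such that $\nm{H_{t_0}Lw^*}^2\ge(h_\infty^2-\varepsilon)\Opt(w^*)$. For $t\ge t_0$, consider the \emph{copy of $w^*$ at $t$}, obtained by delaying $w^*$ by $t-t_0$ steps. Because the terminal cost is $P$, the following two quantities do not depend on the horizon, provided that it contains the copy.

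The least cost $\Omega$ of the copy subject to $u_{\le t}=0$ does not depend on $t$. Its optimal cost is nonincreasing in $t$, since actions can be delayed too, and is bounded below by a positive multiple of $\nm{w^*}^2$. Scale $w^*$ so that this optimal cost tends to $1$. By \eqref{eq:surprise}, the value $\nm{H_t\xi}^2$ of the copy at $t$ then tends to $\bar h^2:=\Omega-1$, and $h_\infty^2-\varepsilon\le\bar h^2\le h_\infty^2$.

\medskip
\emph{Step 2: reduction to a scalar game.} Fix an integer $k$ and a large even integer $\ell$. Let $T=(k+1)\ell$, let $w^i$ be the copy of $w^*$ at $i\ell$, and predict $\hat w=\sum_{i=1}^kw^i$. Below, $o(1)$ refers to $\ell\to\infty$.

The vector $\xi^i=Lw^i$ vanishes before $i\ell$. By Lemma~\ref{lem:decay}, its part from $i\ell+\ell/2$ on has norm $o(1)$. So the $\xi^i$ are orthonormal up to $o(1)$. The same lemma gives $\nm{H_t\xi^i}=o(1)$ uniformly over $|t-i\ell|\ge\ell/2$. Each $t$ violates this condition for at most one $i$, so $Z(\hat w)\le h_\infty^2+o(1)$.

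Consider the disjoint windows $I_i=(i\ell-\ell/2,\ i\ell]$. For an input $\sum_j\sigma_jw^j$ with fixed coefficients, the vector $(-S^{-1/2}B^\top\pi_t)_{t\in I_i}$ equals $\sigma_iY+o(1)$. Indeed, earlier copies contribute nothing and later copies contribute $o(1)$. Here $Y$ does not depend on $i$, and $\nm Y\to\bar h$ by \eqref{eq:hankel}.

Let $\nu^i=(\nu_t)_{t\in I_i}$ on the input $w=\hat w$, and put $\lambda_i=\langle\nu^i,Y\rangle/\nm Y^2$. By robustness and \eqref{eq:identity}, the $\nu^i$ stay bounded. Pass to a subsequence of $\ell$ along which every $\lambda_i$ converges, and write $\lambda_i$ for the limits. Keeping only the windows in \eqref{eq:identity} and projecting onto $Y$ gives
\begin{equation}\label{eq:cons}
\bar h^2\sum_{i=1}^k(1-\lambda_i)^2\le\psi\,h_\infty^2 .
\end{equation}

For $\sigma\in\R$, the input $\sum_{j<i}w^j+\sigma w^i$ agrees with $\hat w$ before time $i\ell$. It therefore produces the same $\nu^1,\dots,\nu^i$. Let $\theta=\rho/\bar h^2-1>0$. In the limit, robustness on this input gives
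\[
\sum_{j<i}(1-\lambda_j)^2+(\sigma-\lambda_i)^2\le(1+\theta)(i-1+\sigma^2).
\]
Choosing $\sigma=-\lambda_i/\theta$ yields
\begin{equation}\label{eq:rob}
(1+1/\theta)\,\lambda_i^2\le\sum_{j<i}\big(\theta+2\lambda_j-\lambda_j^2\big).
\end{equation}

\medskip
\emph{Step 3: solving the game.} Let $\tau=\sqrt{1+\theta}$ and $a_i=(\tau+1)(1-\tau^{1-i})$. This sequence is increasing, with $a_1=0$ and $a_{i+1}=(a_i+\theta)/\tau$. The recursion gives
\[
(1+1/\theta)\,a_{i+1}^2=(a_i+\theta)^2/\theta=(1+1/\theta)\,a_i^2+\theta+2a_i-a_i^2 ,
\]
so $(a_i)$ satisfies \eqref{eq:rob} with equality. The function $2x-x^2$ is increasing for $x\le1$. By induction, $\lambda_i\le a_i$ whenever $a_i\le1$.

Choose $k$ with $a_k\ge1$, and let $\varphi(x)=\max\{0,(\tau+1)\tau^{-x}-\tau\}^2$. Then $\sum_{i=1}^k(1-\lambda_i)^2\ge\sum_{j\ge0}\varphi(j)$. This sum is at least $\varphi(0)=1$. Since $\varphi$ is convex, the trapezoid rule also gives
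\[
\sum_{j\ge0}\varphi(j)\ \ge\ \frac12+\int_0^\infty\varphi(x)\,dx
=\frac12+\frac1{\ln\tau}\int_0^1\frac{x^2}{x+\tau}\,dx
\ \ge\ \frac12+\frac{c_0}{2\tau\ln\tau}\ \ge\ \frac12+\frac{c_0}\theta .
\]
Here we used $x+\tau\le\tau(1+x)$, the value $\int_0^1x^2/(1+x)\,dx=c_0/2$, and the inequality $2\tau\ln\tau\le\tau^2-1$.

Substitute these two bounds into \eqref{eq:cons} and let $\varepsilon\to0$, so that $\bar h\to h_\infty$ and $\theta\to\delta/h_\infty^2$. Since $c_0<1/2$, we obtain
\[
\psi\ \ge\ \max\Big\{1,\ \frac12+\frac{c_0h_\infty^2}{\delta}\Big\}\ \ge\ \max\{1,\ c_0\kappa\}. \qquad\qed
\]

\end{document}
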